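\documentclass{article}

\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\imp}{\rightarrow}
\newcommand{\Dm}{\Diamond}
\newcommand{\up}{{\uparrow}}
\newcommand{\Grz}{\mathbf{Grz}}
\newcommand{\Int}{\mathbf{Int}}
\newcommand{\CTL}{\mathbf{CTL}}
\newcommand{\rk}{\mathop{\mathrm{rk}}}
\newcommand{\blank}{\#}
\newcommand{\start}{{\triangleright}}
\newcommand{\one}{\mathit{one}}
\newcommand{\pl}{\mathit{place}}
\newcommand{\at}{\mathit{at}}
\newcommand{\str}{\mathit{str}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\,\mathcal{U}\,}

\begin{document}

\title{Complexity of Modal, Superintuitionistic, and Branching-Time
  Calculi with Finitely Many Variables}
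\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We show that, above coNP, the complexity of a finitely axiomatizable
  logic can depend on the number of propositional variables in an
  arbitrary way. For every uniformly recursively enumerable sequence
  of languages $B_1, B_2, \ldots$, we construct a finitely
  axiomatizable normal extension of $\Grz$, and an extension of $\CTL$
  by one axiom, whose $n$-variable fragment is equivalent, for every
  $n \geqslant 1$, to the disjoint union of $B_1, \ldots, B_n$. The
  reductions run in polynomial time, and one of them is
  co-nondeterministic. In particular, there is such a logic whose
  $n$-variable fragment is $n$-EXPTIME-complete for every
  $n \geqslant 1$. We also obtain undecidable finitely axiomatizable
  extensions of $\Grz$, of $\CTL$, and of intuitionistic logic all of
  whose finite-variable fragments are in coNP.
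\end{abstract}

\section{Introduction}

The decision problem for a propositional logic is normally posed for a
language with infinitely many variables, whereas the formulas one
meets in applications, such as temporal specifications of programs,
tend to use very few~\cite{DS02}. This has led to a sustained study of
how the complexity of a logic $L$ compares with that of its
$n$-variable fragments $L(n)$.

Two kinds of behaviour have been found. Most often, a few variables
carry the whole complexity of the logic. One variable suffices for
$\mathbf{K}$, $\mathbf{S4}$, $\mathbf{GL}$, and
$\Grz$~\cite{Halpern95,ChRyb03}, as well as for
$\mathbf{LTL}$~\cite{DS02}, and two suffice for the intuitionistic
logic $\Int$~\cite{Ryb06}. Rybakov and Shkatov~\cite{RSh18} embedded
$\CTL$, $\CTL^\ast$, $\mathbf{ATL}$, and $\mathbf{ATL}^\ast$ into
their single-variable fragments in polynomial time, and pointed out
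that their method applies to many other logics. Classical logic and
the extensions of $\mathbf{K5}$ behave differently~\cite{NTh85}. They
are locally tabular, i.e., have only finitely many non-equivalent
formulas in any finite set of variables, and so all their
finite-variable fragments are decidable in polynomial time.

In~\cite{RSh19}, Rybakov and Shkatov ask where the border between the
two kinds of logics runs. They remark that, in all known cases where
the fragments are simpler than the logic, the fragments are decidable
in polynomial time. The problem of finding the logics for which
simulation by finitely many variables fails, and of determining their
complexity, is raised again in~\cite[Introduction]{Ryb25}.

In this paper, we determine which behaviours are possible for
\emph{calculi}, i.e., finitely axiomatizable logics. Finite
axiomatizability is what makes the question substantial. Without it,
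an undecidable logic with easy fragments is obtained by counting,
since there is a continuum of locally tabular logics. A locally
tabular calculus, however, is decidable by Harrop's theorem. The
standard constructions of undecidable calculi, on the other hand,
encode machine configurations by formulas in a fixed number of
variables (see~\cite[Chapter~16]{ChZ97}), so that some finite-variable
fragment is already undecidable. Likewise, the logics of arbitrary
degree of unsolvability built in~\cite{RSh23} attain their degree with
at most two variables.

The fragments $L(1), L(2), \ldots$ of a calculus obviously form an
increasing, uniformly recursively enumerable (r.e.) sequence. We prove
that, for extensions of $\Grz$ and of $\CTL$, nothing more can be said
about their complexity above coNP: every such sequence is realized by
a calculus, up to polynomial-time reductions one of which is
co-nondeterministic (Theorems~\ref{thr:main}, \ref{thr:spectrum},
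and~\ref{thr:ctl}). Thus, a calculus can be undecidable although each
of its finite-variable fragments is in coNP; every additional variable
can cost an exponential; and the step from $n$ to $n+1$ variables can
lead from coNP to undecidability, for any $n \geqslant 1$. Moreover,
no algorithm can tell from an axiom whether one variable suffices. For
superintuitionistic calculi we get the same upper bounds, with lower
bounds that use $32$ additional variables and computable reductions
(Theorem~\ref{thr:int}). This is enough to give an undecidable
superintuitionistic calculus all of whose finite-variable fragments
are in coNP.

The closest earlier results belong to universal algebra.
Wells~\cite{Wells96} studied undecidable equational theories whose
finite-variable parts are decidable. Mekler, Nelson, and
Shelah~\cite{MNS93} constructed a finitely based variety with
solvable, but not uniformly solvable, word problem, and
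Deli\'c~\cite{Delic00} constructed one whose equational theory is,
moreover, undecidable. Both varieties have signatures designed for the
purpose, and~\cite{MNS93} asks for examples inside familiar classes of
algebras. Our construction yields one inside Heyting algebras. We use
three ideas from these works: that an input of size $k$ should require
many generators (due to Wells; see~\cite[\S 7]{MNS93}), that a
computation should be viewed as a space-time grid~\cite{MNS93}, and
that one should start from a many-sorted universal
theory~\cite{Delic00}.

Let us explain what stands in the way of applying these ideas to our
logics. An axiom has a fixed number of variables. It must,
nevertheless, run a machine and notice that a frame contains many
points of a certain sort, which we call tokens. A formula in $n$
variables can distinguish only $2^n$ tokens, but it can say everything
else the axiom says. Since the frames are transitive, it can also
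speak about the entire computation at once, and so could simply ask
whether a halting configuration appears anywhere. We prevent this by
making the axiom fill the frame with dummy points. A formula can then
inspect only polynomially many cells of the computation, and the fact
that the machine halts becomes visible only through the number of
tokens. A second difficulty is that reflexive frames have no
non-trivial variable-free formulas with which to name the parts of the
construction. We overcome it by attaching a rigid finite frame, built
from chains like those used in~\cite{Halpern95,RSh18}. The remaining
tools are Fine's subframe formulas and maximal points~\cite{Fine85}
and the Rieger--Nishimura ladder~\cite{Nishimura60}.

The paper proceeds as follows. Section~\ref{sec:modal} recalls the
necessary facts about $\Grz$. Section~\ref{sec:tables} describes
computations by universal conditions on tables.
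Section~\ref{sec:logic} turns these conditions into a modal axiom, and
Section~\ref{sec:fragments} determines the complexity of the fragments
of the resulting logic. Section~\ref{sec:ctl-int} transfers the
results to $\CTL$ and $\Int$. Section~\ref{sec:discussion} discusses
the scope of the results.

\section{Modal logics of partial orders}
\label{sec:modal}

Modal formulas are built from variables $p_1, p_2, \ldots$ using
$\bot$, $\imp$, and $\Dm$; the other connectives are abbreviations. We
also use other letters for variables. An \emph{$n$-formula} is a
formula whose variables are among $p_1, \ldots, p_n$, and $L(n)$ is
the set of $n$-formulas of a logic $L$. The logic $\Grz$ is the normal
extension of $\mathbf{S4}$ by
$$p \imp \Dm (p \wedge \Box(\Dm p \imp p)),$$
and $\Grz \oplus \alpha$ is its least normal extension containing
$\alpha$. A formula $\vp$ is \emph{$L$-consistent} if
$\neg\vp \notin L$.

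Our frames are posets. If $x \leqslant y$, we say that $x$ \emph{sees}
$y$, or that $y$ is \emph{above} $x$, and we put
$x\up = \{y : x \leqslant y\}$. Thus, $x \models \Dm\psi$ if $x$ sees
a \emph{$\psi$-point}, i.e., a point where $\psi$ is true. A
\emph{root} is a least element. The logic $\Grz$ is valid in every
\emph{Noetherian} poset, i.e., one without infinite ascending chains.

We write $X \leqslant_p Y$ for polynomial-time many-one reducibility.
We write $X \preccurlyeq Y$ if there is a nondeterministic
polynomial-time algorithm, each run of which accepts, rejects, or
outputs a word, such that $x \in X$ if, and only if, no run on $x$
rejects and every word output on $x$ belongs to $Y$. If
$X \preccurlyeq Y$, then $X$ is Turing reducible to $Y$; if, in
addition, $Y$ is in coNP, PSPACE, or $k$-EXPTIME, then so is $X$.

The next two lemmas are standard (see~\cite{Fine85,ChZ97}); we include
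their proofs.

\begin{lemma}
  \label{lem:tight}
  Let $L$ be a normal extension of $\Grz$ and $\vp$ an $L$-consistent
  $n$-formula. There is a model on a rooted poset such that
  \begin{enumerate}
  \item[(a)] $\vp$ is true at the root, and $L(n)$ is true everywhere;
  \item[(b)] if $x \not\leqslant y$, then $y \models \psi$ and
    $x \models \neg\Dm\psi$ for some $n$-formula $\psi$;
  \item[(c)] for every $n$-formula $\psi$, every $\psi$-point sees a
    maximal $\psi$-point.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Consider the canonical model of $L(n)$, which is a preorder
  satisfying (b). By compactness and Zorn's lemma, every $\psi$-point
  sees a $\psi$-point $y$ that is seen by every $\psi$-point it sees.
  Suppose that $y$ and some $z \ne y$ see each other. Choose $\chi$
  that implies $\psi$, is true at $y$, and is false at $z$. By the
  axiom of $\Grz$, the point $y$ sees a $\chi$-point $v$ satisfying
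  $\Box(\Dm\chi \imp \chi)$. Then $v$ sees $y$, and hence $z$. As
  $z \models \Dm\chi$, we get $z \models \chi$, a contradiction.

  So, $y$ forms a one-element cluster and sees no other $\psi$-point.
  Consequently, restricting the model to one-element clusters
  preserves the truth of all $n$-formulas. The restriction is a poset
  satisfying (b) and (c). Take its submodel generated by a
  $\vp$-point.
\end{proof}

We call such a model \emph{tight}. By (b), any two of its points are
separated by an $n$-formula. For a finite poset $F$ and formulas
$q_a$, $a \in F$, let
$$
\delta_F(\bar q) = \bigwedge_{a} \Dm q_a \;\wedge \bigwedge_{a
  \leqslant b} \Box(q_a \imp \Dm q_b) \;\wedge \bigwedge_{a
  \not\leqslant b} \Box(q_a \imp \neg\Dm q_b).
$$
We say that $F$ \emph{occurs} in a poset if $\delta_F(\bar q)$, with
distinct variables $q_a$, is satisfiable in it. Suppose that
$x \models \delta_F(\bar q)$. Then the $q_a$ define pairwise disjoint
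subsets of $x\up$. If $F$ is a \emph{forest}, i.e., the points below
any point form a chain, then by choosing $q_a$-points from the bottom
up we obtain a subposet isomorphic to $F$. In general, choosing in
this way one point for every non-empty chain of $F$, we see that $F$
occurs in a subposet with at most $2^{|F|}$ points. Hence, for a fixed
$F$, occurrence in a finite poset is decidable in polynomial time.

\begin{lemma}
  \label{lem:diagram}
  Consider a tight model.
  \begin{enumerate}
  \item[(a)] If $F$ is a finite subposet and $\kappa$ is an
    $n$-formula true throughout $F$, then there are $n$-formulas
    $\psi_a$ implying $\kappa$ such that $a \models \psi_a$, for all
    $a \in F$, and $\delta_F(\bar\psi)$ is true at the root.
  \item[(b)] If a finite poset $G$ occurs in some subposet, then
    $\delta_G(\bar\ve)$ is true at the root for some $n$-formulas
    $\ve_a$.
  \end{enumerate}
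\end{lemma}

\begin{proof}
  (a) For $a \not\leqslant b$, choose $\chi_{ab}$ with
  $b \models \chi_{ab}$ and $a \models \neg\Dm\chi_{ab}$. Working from
  the top of $F$ down, put
  $$\psi_a = \kappa \wedge \bigwedge_{b \not\leqslant a} \chi_{ba}
  \wedge \bigwedge_{a \not\leqslant b} \neg\Dm\chi_{ab} \wedge
  \bigwedge_{a < b} \Dm\psi_b.$$

  (b) Let $\delta_G(\bar q)$ be true at the root of a finite subposet
  $F$ under some valuation. Apply (a) to $F$, and let $\ve_a$ be the
  disjunction of the formulas $\psi_b$ over the $q_a$-points $b$ of
  $F$.
\end{proof}

\section{Machines and tables}
\label{sec:tables}

The \emph{rank} $\rk u$ of a word
$u \in \{\mathtt 0, \mathtt 1\}^\ast$ is the length of its longest
prefix consisting of $\mathtt 1$s. Fix an r.e.\ set
$A \subseteq \{\mathtt 0, \mathtt 1\}^\ast$, and put
$$A_n = \{u \in A : \rk u < 2^n\}.$$

Fix a deterministic Turing machine, with tape cells $0, 1, \ldots$,
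that halts on $u$ if, and only if, $u \in A$, and that halts with its
head on cell $\rk u$. We write configurations as infinite words over a
finite alphabet $\Gamma$, in which the letter of the scanned cell also
records the state. The initial configuration is
$\start u \blank\blank\cdots$, where $\blank$ is the blank. A letter
is \emph{halting} if it records the halting state; a halting
configuration repeats forever. There are functions
$f_0 \colon \Gamma^2 \to \Gamma$ and $f \colon \Gamma^3 \to \Gamma$,
with $f(\blank,\blank,\blank) = \blank$, that compute the next letter
of, respectively, cell $0$ and any other cell from the current letters
of that cell and its neighbours. We identify the letters with the
numbers $0, \ldots, |\Gamma|-1$; note that $|\Gamma| \geqslant 4$.
Write $a \lhd b$ if either $a = b = \blank$, or
$a \in \{\start, \mathtt 0, \mathtt 1\}$ and
$b \in \{\mathtt 0, \mathtt 1, \blank\}$.

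A \emph{line} is a set with an element $0$ and a function
$y \mapsto y^+$. A number $j$ also denotes the $j$th successor of $0$.
A \emph{table} consists of lines $X_1, X_2, X_3$, a finite set $C$ of
\emph{tokens}, and a relation
$$R \subseteq X_1 \times X_2 \times X_3 \times (C \cup \{\ast\}).$$
For $a \in \Gamma$ and $c \in C$, we write $P_a(t,x)$ for
$R(a,t,x,\ast)$ and $Q(t,x,c)$ for $R(0,t,x,c)$. The atom $P_a(t,x)$
is to be read ``in row $t$, cell $x$ holds $a$''. A table is
\emph{correct} if the following hold for all $t \in X_2$, $x \in X_3$,
and $c, c' \in C$:
\begin{itemize}
\item[(T1)] $\neg(P_a(t,x) \wedge P_b(t,x))$, for $a \ne b$;
\item[(T2)] $P_b(0,x^+) \imp \bigvee_{a \lhd b} P_a(0,x)$; and
  $\neg P_b(0,0)$, for $b \ne \start$;
\item[(T3)] $P_\blank(0,x) \imp P_\blank(0,x^+)$;
\item[(T4)]
  $P_a(t,x) \wedge P_b(t,x^+) \wedge P_{b'}(t,x^{++}) \imp
  P_{f(a,b,b')}(t^+,x^+)$; and \\
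  $P_a(t,0) \wedge P_b(t,0^+) \imp P_{f_0(a,b)}(t^+,0)$;
\item[(T5)] $P_a(t,x) \imp Q(t,x,c)$, for halting $a$;
\item[(T6)]
  $Q(t,x^+,c) \wedge Q(t,x^+,c') \wedge c \ne c' \imp Q(t,x,c) \vee
  Q(t,x,c')$;
\item[(T7)] $\neg Q(t,0,c)$.
\end{itemize}
We say that $R$ \emph{spells} $u$ if $P_{w_j}(0,j)$ holds for all
$j < |w|$, where $w = w_0 w_1 \cdots$ is the word $\start u \blank$.
By (T1), at most one word is spelt.

\begin{lemma}
  \label{lem:count}
  If a correct table spells $u \in A$, then $|C| \leqslant \rk u$.
\end{lemma}

\begin{proof}
  By (T3) and (T4), row $j$ contains the $j$th configuration of the
  computation on $u$. So, by (T5), for some $j$ we have $Q(j,\rk u,c)$
  for all $c \in C$. By (T6), the set $\{c : Q(j,x,c)\}$ loses at most
  one element whenever $x$ decreases by one. By (T7), it is empty for
  $x = 0$.
\end{proof}

We next show that, apart from local conditions, this is the only
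obstacle to completing a finite piece of a table. In a \emph{partial
  table}, each line is replaced by a finite set $Y_i$ divided into
non-empty sequences, called \emph{segments}. One segment of $Y_i$ is
designated as \emph{main}, and its first element is $0$. We require
the main segment of $Y_1$ to have at least $|\Gamma|$ elements.
Prolonging every segment to a copy of $\mathbb N$, we obtain a line
$\widehat Y_i$. The partial table is \emph{extendable} if its relation
$R$ is the restriction of the relation of a correct table with lines
$\widehat Y_1, \widehat Y_2, \widehat Y_3$ and the same tokens.

Let $N = \max_i |Y_i|$, let $|y|$ be the distance of $y$ from the
beginning of its segment, and let
$$\Omega = \{(t,x) \in \widehat Y_2 \times \widehat Y_3 :
|t| + |x| \leqslant 5N\}.$$
This set includes $Y_2 \times Y_3$ and has size polynomial in $N$. A
\emph{local solution} is an assignment of truth values to the atoms
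$P_a(t,x)$ and $Q(t,x,c)$, with $(t,x) \in \Omega$, that agrees with
$R$ and satisfies every instance of (T1)--(T7) involving only those
atoms.

\begin{lemma}
  \label{lem:extend}
  A partial table is extendable if, and only if, it has a local
  solution and spells no word $u \in A$ with $\rk u < |C|$.
\end{lemma}

\begin{proof}
  Necessity follows from Lemma~\ref{lem:count}. For sufficiency, fix a
  local solution. Entries other than those of the form $P_a$ or $Q$
  are unconstrained, so we only need to define $P_a$ and $Q$.

  Call a \emph{fact} any atom $P_a(t,x)$ derivable by (T3) and (T4)
  from the atoms true in $R$. We make exactly the facts true. In each
  of these rules, the premises lie in the same pair of segments as the
  conclusion, and their values of $|t|+|x|$ are no greater. Therefore,
  every fact in $\Omega$ is true in the local solution; in particular,
  the facts agree with $R$. A non-blank conclusion of the first rule
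  in (T4) has a non-blank premise, so induction on derivations shows
  that
  \begin{equation}
    \label{eq:cone}
    |x| < N + |t| \quad\mbox{for every fact $P_a(t,x)$ with
      $a \ne \blank$}.
  \end{equation}

  If $|t| < N$, then, by (\ref{eq:cone}), a violation of (T1) in row
  $t$ would lie in $\Omega$, which is impossible. If
  $|t| \geqslant N$, then row $t$ is obtained from the preceding row
  by (T4) alone, so (T1) follows by induction on $|t|$. Every fact in
  row $0$ either is true in $R$, which satisfies (T2), or is a blank
  following a blank. Hence, (T2) holds.

  Conditions (T5)--(T7) each concern one row $t$ and one segment $J$
  of $\widehat Y_3$, so we can define $Q$ separately for every $t$ and
  $J$.

  If $|t| < 2N$, let $Q$ agree with the local solution inside $\Omega$
  and be false outside. This agrees with $R$ and satisfies (T6) and
  (T7). It satisfies (T5) since, by (\ref{eq:cone}), the halting facts
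  of row $t$ lie in $\Omega$.

  If $|t| \geqslant 2N$ and $J$ is not main, let $Q(t,x,c)$ be true
  for all $x \in J$ and $c \in C$.

  If $|t| \geqslant 2N$ and $J$ is main, order the tokens, and let
  $Q(t,x,c)$ be true for the first $\min(|x|,|C|)$ of them. Then (T6)
  and (T7) hold. For (T5), we must show that every halting fact
  $P_a(t,x)$ with $x \in J$ has $|x| \geqslant |C|$. Let $I$ be the
  segment of $t$. Each conclusion of (T4) has the same value of
  $|t|+|x|$ as its last premise. So, if (T3) were never applicable in
  $I \times J$, all the facts there would satisfy $|t|+|x| < 2N$.
  Thus, $I$ is main, and $R$ has a blank in row $0$ within $J$. By
  (T2), applied backwards from the first such blank, $R$ spells some
  word $u$. The facts in $I \times J$ then include the whole
  computation on $u$ and, by (T1), nothing else. Hence, $u \in A$ and
  $|x| = \rk u$. By assumption, $\rk u \geqslant |C|$.
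\end{proof}

\section{The logic $L_A$}
\label{sec:logic}

We now represent tables by frames, beginning with the lines. Call a
poset \emph{narrow} if it has no subposet isomorphic to $1+1+1$,
$1+3$, or $2+2$, where a number denotes a chain of that size and $+$
denotes disjoint union. (Such posets are familiar from the study of
the Kuznetsov--Ger\v{c}iu logic~\cite{BBJ08}.) The \emph{blocks} of a
narrow poset are the connected components of its incomparability
graph.

\begin{lemma}
  \label{lem:narrow}
  Of any two blocks of a narrow poset, one lies entirely below the
  other. Each block can be enumerated by an interval of integers so
  that $x_j < x_k$ if, and only if, $j \geqslant k+2$.
\end{lemma}

\begin{proof}
  A point comparable with two incomparable points is below both or
  above both. This gives the first claim.

  Since $1+1+1$ and $1+3$ are excluded, every point is incomparable
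  with at most two points, and those two are comparable. Let
  $x_0, x_1, x_2, x_3$ be a walk without backtracking in the
  incomparability graph, with $x_2 < x_0$. Then $x_3 \ne x_0$, and
  $x_1$ is comparable with $x_3$. As $2+2$ is excluded, $x_0$ is
  comparable with $x_3$. Now, $x_0 < x_3$ would give $x_2 < x_3$, so
  $x_3 < x_0$. Similarly, $x_1 < x_3$ would give $x_1 < x_0$, so
  $x_3 < x_1$. The case $x_2 > x_0$ is dual. Hence, the graph has no
  cycles, and its paths are ordered as claimed.
\end{proof}

A block is \emph{long} if it has at least three points. A \emph{place}
is a point $y = x_j$ of a long block other than its first point. We
put $y^- = x_{j-1}$ and, if this point exists, $y^+ = x_{j+1}$. An
upward closed set $U$ \emph{points at} $y$ if $U = y\up$, and
\emph{straddles} $y$ if $U = y\up \cup y^-\up$. It cannot both point
at a place and straddle a place. Lemma~\ref{lem:narrow} immediately
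gives the following:
\begin{itemize}
\item[(N1)] $U$ points at $y$ if, and only if, $y \in U$ and
  $y^- \notin U$.
\item[(N2)] If $y^{++}$ exists, then $U$ straddles $y$ if, and only
  if, $y^-, y \in U$ and $y^+, y^{++} \notin U$.
\item[(N3)] If $y^+$ exists, then a point sees $y^-$ and $y$, but not
  $y^+$, if, and only if, it is $y^{++}$.
\end{itemize}

Let $H$ be the poset with points $o$, $h_1, \ldots, h_{13}$,
$m_1, \ldots, m_{13}$, $d_1, d_2, d_3$, and $g$, whose order is
generated by
$$h_{j+1} < h_j, \qquad m_j < h_j, \qquad m_j < o, \qquad
d_i < m_{2i-1},$$
together with the requirement that $g$ be the root. We call the $m_j$
\emph{markers}. Let $G$ be obtained from $H$ by adding a new root $r$;
it has $32$ points.

The poset $H$ has no non-trivial automorphism. Indeed, $h_{13}$ is the
only point $x$ for which $x\up$ is a chain of $13$ points, so every
$h_j$ is fixed. Then the other maximal point, $o$, is fixed. Finally,
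each $m_j$, and then each $d_i$, is determined by the points strictly
above it.

A \emph{data frame} is a poset with root $r$ that contains $G$ as a
subposet, with $H$ upward closed, and whose other points are divided
into sets $K'_1, K'_2, K'_3$, a finite set $C$ of \emph{tokens}, and a
set of \emph{records}, subject to the following conditions, where
$K_i = K'_i \cup \{m_{2i-1}, m_{2i}, d_i\}$:
\begin{itemize}
\item[(F1)] $K_i$ is narrow. Every point of $K'_i$ sees $m_{2i-1}$ and
  $m_{2i}$, and sees only points of $K_i \cup m_{2i}\up$.
\item[(F2)] $c\up = \{c\} \cup m_7\up \cup m_8\up$ for every token
  $c$.
\item[(F3)] Every record sees $m_7$, $m_8$, $m_9$, and at most one
  token. Apart from those points and itself, it sees only points of
  $K_1 \cup K_2 \cup K_3 \cup m_9\up$.
\end{itemize}
The top block of $K_i$ begins with $x_0 = m_{2i-1}$, $x_1 = m_{2i}$,
and $x_2 = d_i$. We call it the \emph{main block}, and we take its
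first place, $m_{2i}$, as $0$. A data frame is \emph{full} if no long
block of any $K_i$ has a last point.

A record \emph{carries} the token it sees, and carries $\ast$ if it
sees none. It points at, or straddles, a place of $K_i$ if the set of
the points of $K_i$ that it sees does so. For places $y_i$ of $K_i$
and $c \in C \cup \{\ast\}$, put $R(y_1,y_2,y_3,c)$ if some record
carrying $c$ points at $y_1$, $y_2$, and $y_3$. In a full data frame,
this defines a table. In a finite data frame whose main blocks have
more than $|\Gamma|$ points, it defines a partial table, whose
segments consist of the places of the long blocks.

A data frame is \emph{padded} if, for all places $y_1, y_2, y_3$ of
$K_1, K_2, K_3$, every $c \in C \cup \{\ast\}$, and every $i$, there
is a record carrying $c$ that straddles $y_i$ and points at the other
two places. These \emph{padding records} are the dummy points
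mentioned in the Introduction. They contribute nothing to the table.

In a data frame, a point other than $r$ and $g$ sees no antichain of
$13$ points. Indeed, such an antichain could contain at most two
points of each $K_i$, one point $h_j$, one token, and the points $o$,
$m_7$, $m_8$, and $m_9$. The point $g$ sees the $13$ markers, but no
larger antichain, since $H$ is a union of $13$ chains. Therefore, the
tree $F_0$, consisting of a two-element chain below an antichain of
$14$ points, occurs in no data frame.

\begin{lemma}
  \label{lem:rigid}
  If $\delta_G(\bar e)$ is true at a point $x$ of a data frame under
  some valuation, then $x = r$ and, for every $a \in G$, the formula
  $e_a$ is true precisely at $a$.
\end{lemma}

\begin{proof}
  Let $E_a$ be the set of $e_a$-points in $x\up$. Every point of $E_g$
  sees an antichain of $13$ points, so $E_g \subseteq \{r,g\}$. Every
  point of $E_r$ is strictly below a point of $E_g$. Hence, $x = r$,
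  $E_r = \{r\}$, and $E_g = \{g\}$.

  The disjoint sets $E_a$, $a \in H$, all meet $g\up = H$, so each
  meets it in exactly one point. This defines an automorphism of $H$,
  and thus $E_a \cap H = \{a\}$. Suppose that a point outside $G$
  belongs to $E_a$; then $a \in H \setminus \{g\}$. That point sees
  two markers, $m_j \in E_{m_j}$ and $m_k \in E_{m_k}$, so $a$ sees
  $m_j$ and $m_k$. But no point of $H \setminus \{g\}$ sees two
  markers.
\end{proof}

We now write down the axiom. Take a variable $e_a$ for every
$a \in G$. Let $e[a_1, \ldots, a_k]$ be the disjunction of the $e_b$
such that $b$ is above some $a_j$ in $G$. Put
$$
\begin{array}{lcl}
  \kappa_i & = & \Dm(e_{m_{2i-1}} \vee e_{m_{2i}}) \wedge \neg\Dm e_{m_7}; \\
  \gamma & = & \Dm e_{m_7} \wedge \Dm e_{m_8} \wedge \neg\Dm e_{m_9}; \\
  \sigma & = & \Dm e_{m_7} \wedge \Dm e_{m_8} \wedge \Dm e_{m_9} \wedge
               \neg\Dm e_g; \\
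  \one(\chi) & = & \Dm(\chi \wedge q) \imp \Box(\chi \imp q).
\end{array}
$$
If each $e_a$ is true precisely at the point $a$ of a data frame, then
$\kappa_i$, $\gamma$, and $\sigma$ define $K_i$, the tokens, and the
records, respectively. The following formulas, where
$i \in \{1,2,3\}$, describe data frames:
\begin{itemize}
\item[(A1)] $e_r$; \ $\one(e_a)$, for $a \in G$; \
  $\Box(e_g \imp \Box e[g])$; \\
  $\Box(e[r] \vee \kappa_1 \vee \kappa_2 \vee \kappa_3 \vee \gamma
  \vee \sigma)$;
\item[(A2)]
  $\Box\big(\kappa_i \wedge \neg e[r] \imp \Dm e_{m_{2i-1}} \wedge \Dm
  e_{m_{2i}} \wedge \Box(\kappa_i \vee e[m_{2i}])\big)$; \\
  $\neg\delta_F\big((\kappa_i \wedge q_a)_{a \in F}\big)$, for
  $F \in \{1+1+1,\ 1+3,\ 2+2\}$;
\item[(A3)] $\Box\big(\gamma \wedge q \imp \Box(q \vee e[m_7,m_8])\big)$;
\item[(A4)] $\Box(\sigma \imp \one(\gamma))$; \\
  $\Box\big(\sigma \wedge q \imp \Box(q \vee \kappa_1 \vee \kappa_2
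  \vee \kappa_3 \vee \gamma \vee e[m_7,m_8,m_9])\big)$.
\end{itemize}

A triple of formulas $\tau = (\xi,\eta,\zeta)$ \emph{names} a place
$y$ of $K_i$ if its components are true precisely at $y^-$, $y$, and
$y^+$, respectively. Let $\pl(\tau)$ be the formula $\delta_{1+2}$ in
which $\eta$ corresponds to the isolated point and $\zeta$ to the
point below that of $\xi$.

Suppose that the components of $\tau$ are true only in $K_i$. Then
$\pl(\tau)$ is true at the root if, and only if, $\tau$ names a place.
Indeed, if $\pl(\tau)$ holds, then any $\eta$-point $y$ is
incomparable with all the $\xi$-points and $\zeta$-points, and these
form two disjoint non-empty sets. So, those sets are $\{y^-\}$ and
$\{y^+\}$, which in turn determine $y$. The converse is clear. Put
$$
\begin{array}{lcl}
  \zeta' & = & \kappa_i \wedge \Dm\xi \wedge \Dm\eta \wedge \neg\Dm\zeta; \\
  \tau^+ & = & (\eta,\zeta,\zeta'); \\
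  \at(\tau) & = & \Dm\eta \wedge \neg\Dm\xi; \\
  \str(\tau) & = & \Dm\xi \wedge \Dm\eta \wedge \neg\Dm\zeta \wedge
                   \neg\Dm\zeta'.
\end{array}
$$
Let $\tau$ name $y$ in a full data frame. By (N1)--(N3), the triple
$\tau^+$ names $y^+$, and $\at(\tau)$ and $\str(\tau)$ say of a record
that it points at $y$ and that it straddles $y$, respectively. The
triple $(e_{m_{2i-1}}, e_{m_{2i}}, d)$, where $d$ stands for
$e_{d_i}$, names $0$. Applying $\cdot^+$ to it $j$ times, we get a
triple $\mathbf j_i$ naming the place $j$ of $K_i$.

For each $i$, let $\tau_i = (\xi_i, \eta_i, \zeta_i)$ consist of three
fresh variables, each conjoined with $\kappa_i$. Let
$\pi_i = \str(\tau_i) \wedge \bigwedge_{j \ne i} \at(\tau_j)$.
Fullness and padding are expressed by
\begin{itemize}
\item[(A5)] $\pl(\tau_i) \imp \Dm\zeta'_i$;
\item[(A6)]
  $\bigwedge_j \pl(\tau_j) \imp \Dm(\sigma \wedge \pi_i \wedge
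  \neg\Dm\gamma)$; \\
  $\bigwedge_j \pl(\tau_j) \wedge \Dm(\gamma \wedge q) \imp \Dm(\sigma
  \wedge \pi_i \wedge \Dm(\gamma \wedge q))$.
\end{itemize}
Lastly, for triples $t$ and $x$ and a formula $\chi$, put
$$
\begin{array}{lcl}
  \mathsf P_a(t,x) & = & \Dm\big(\sigma \wedge \at(\mathbf a_1) \wedge
     \at(t) \wedge \at(x) \wedge \neg\Dm\gamma\big); \\
  \mathsf Q(t,x,\chi) & = & \Dm\big(\sigma \wedge \at(\mathbf 0_1) \wedge
     \at(t) \wedge \at(x) \wedge \Dm(\gamma \wedge \chi)\big).
\end{array}
$$
\begin{itemize}
\item[(A7)] This group consists of the following formulas, each taken
  under the premise $\pl(\tau_2) \wedge \pl(\tau_3)$. In them, $t$
  stands for $\tau_2$, $x$ for $\tau_3$, and $0$ for $\mathbf 0_2$ or
  $\mathbf 0_3$, as appropriate:
  \begin{itemize}
  \item conditions (T1)--(T4), with $\mathsf P_a$ in place of $P_a$;
  \item
    $\mathsf P_a(t,x) \wedge \Dm(\gamma \wedge q) \imp \mathsf
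    Q(t,x,q)$, for halting $a$;
  \item
    $\mathsf Q(t,x^+,q \wedge \neg q') \wedge \mathsf Q(t,x^+,q') \imp
    \mathsf Q(t,x,q \vee q')$;
  \item $\neg\mathsf Q(t,0,\top)$.
  \end{itemize}
\end{itemize}
Let $\beta$ be the conjunction of (A1)--(A7), and define
$$\alpha = \neg\delta_{F_0}(\bar q) \wedge (\delta_G(\bar e) \imp \beta),
\qquad L_A = \Grz \oplus \alpha.$$
Notice that $\alpha$ can be computed from the machine.

Call a poset a frame of the \emph{first kind} if it is finite and
neither $F_0$ nor $G$ occurs in it. Call it a frame of the
\emph{second kind} if it is a Noetherian, full, padded data frame with
a correct table.

\begin{lemma}
  \label{lem:sound}
  The logic $L_A$ is valid in the frames of both kinds.
\end{lemma}

\begin{proof}
  This is immediate for the first kind. Consider a frame of the second
  kind. We know that $F_0$ does not occur in it. If $\delta_G(\bar e)$
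  is true at a point, then, by Lemma~\ref{lem:rigid}, that point is
  $r$ and each $e_a$ is true precisely at $a$. So, (A1)--(A4) hold by
  the definition of a data frame. Whenever a premise $\pl(\tau_i)$
  holds, $\tau_i$ names a place. Hence, (A5), (A6), and (A7) follow
  from fullness, padding, and correctness, respectively. For the
  translation of (T6), observe that a token satisfying
  $q \wedge \neg q'$ differs from a token satisfying $q'$, and that
  both satisfy $q \vee q'$.
\end{proof}

\begin{lemma}
  \label{lem:structure}
  If $G$ occurs in a subposet of a tight model of $L_A(n)$, then the
  frame of that model is a full, padded data frame with a correct
  table and at most $2^n$ tokens.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:diagram}(b), some $\delta_G(\bar\ve)$ is true at
  the root. Substitute $\bar\ve$ for $\bar e$. Then $\beta$ is true at
  the root whatever $n$-formulas are substituted for its other
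  variables.

  Since distinct points are separated by $n$-formulas, (A1) shows that
  each $\ve_a$ is true at exactly one point, which we identify with
  $a$. These points form a copy of $G$ in which $r$ is the root of the
  model and $H$ is upward closed. Define $K_i$, the tokens, and the
  records by $\kappa_i$, $\gamma$, and $\sigma$. Within $G$, the
  formula $\kappa_i$ holds just at $m_{2i-1}$, $m_{2i}$, and $d_i$,
  while $\gamma$ and $\sigma$ hold nowhere.

  By (A1), the five sets cover the complement of $G$. They are
  disjoint: for two of the $K_i$ this follows from (A2), and otherwise
  from the defining formulas. Condition (F1) follows from (A2) and
  Lemma~\ref{lem:diagram}(a). Conditions (F2) and (F3) follow from
  (A3) and (A4), with $q$ replaced by formulas separating the points
  in question.

  By (F2), two tokens that agree on $p_1, \ldots, p_n$ satisfy the
  same $n$-formulas, and so coincide. Thus, there are at most $2^n$
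  tokens, and each is defined by an $n$-formula.

  By Lemma~\ref{lem:diagram}(a), every place $y$ for which $y^+$
  exists is named by a triple of $n$-formulas. By (A5) and (N3),
  $y^{++}$ exists as well. So, the frame is full, and all places have
  names. Substituting the names of places and the formulas defining
  tokens into (A6) and (A7), we find that the frame is padded and that
  its table is correct.
\end{proof}

\section{Finite-variable fragments of $L_A$}
\label{sec:fragments}

We first establish the upper bounds. Fix a formula $\vp$. A point of a
model is \emph{critical} if it is a maximal $\psi$-point for some
subformula $\Dm\psi$ of $\vp$. A \emph{sketch} for $\vp$ is a model on
a finite padded data frame such that
\begin{itemize}
\item[(S1)] $\vp$ is true at the root;
\item[(S2)] each main block has more than $|\Gamma|$ points;
\item[(S3)] neither of the last two points of a long block is
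  critical;
\item[(S4)] the partial table of the frame is extendable.
\end{itemize}

\begin{lemma}
  \label{lem:prolong}
  If $\vp$ has a sketch, then it is satisfiable in a frame of the
  second kind.
\end{lemma}

\begin{proof}
  Let $\widehat R$ be a correct extension of the partial table of the
  sketch. Prolong every long block $x_0, \ldots, x_l$ by new points
  $x_{l+1}, x_{l+2}, \ldots$, ordered in accordance with
  Lemma~\ref{lem:narrow} and (F1). In the prolonged $K_i$, let each
  old record see the upward closure of the set it saw before. An old
  record then points at, or straddles, the same places as before, and
  no others.

  Next, take any $c \in C \cup \{\ast\}$ and any triple of places
  $\bar y$ at least one of which is new. Add the three padding records
  for $\bar y$ and $c$. If $\widehat R(\bar y,c)$ holds, also add a
  record carrying $c$ and pointing at $\bar y$. Place all the new
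  points above $r$. The result is a full, padded data frame with table
  $\widehat R$, and it contains the old frame as a subposet. It is
  Noetherian, since there are finitely many blocks and each has a
  first point.

  We assign to every point $x$ an old point $x^\circ$, its
  \emph{twin}. An old point is its own twin. The twin of a new point
  of a block is the last old point $x_l$ of that block. Now let $x$ be
  a new record added for $\bar y$ and $c$. If $x$ is a padding record,
  let $y_i$ be the place it straddles; otherwise, let $y_i$ be any new
  place in $\bar y$. We take as $x^\circ$ an old padding record that
  carries $c$, straddles $y_i^\circ$, and points at $y_j^\circ$ for
  $j \ne i$.

  In what follows, ``critical'' refers to the sketch. We claim that
  \begin{equation}
    \label{eq:twin}
    \mbox{$x$ and $x^\circ$ have the same critical points strictly
      above them.}
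  \end{equation}
  By (S3), the critical points of a long block lie among
  $x_0, \ldots, x_{l-2}$. So, for all $j \geqslant l$, the sets
  $x_j\up$ and $x_j\up \cup x_{j-1}\up$ contain the same critical
  points as $x_l\up$. (By (S2), $x_l \in K'_i$, so this also holds for
  critical points outside $K_i$.) This proves (\ref{eq:twin}) for the
  new points of blocks. It also proves it for a new record $x$: in
  those $K_j$ where $y_j$ is old, $x$ and $x^\circ$ see the same
  points, and they carry the same $c$.

  Give every point the valuation of its twin. We show by induction
  that a subformula of $\vp$ is true at $x$ if, and only if, it is
  true at $x^\circ$ in the sketch. Only the case of $\Dm\psi$ needs an
  argument.

  Suppose that $x^\circ \models \Dm\psi$. Then $x^\circ$ sees a
  critical $\psi$-point $z$. If $z = x^\circ$, then $x \models \psi$.
  Otherwise, $x$ sees $z$ by (\ref{eq:twin}). In both cases,
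  $x \models \Dm\psi$.

  Conversely, let $x \leqslant y$ and $y \models \psi$. Then
  $y^\circ \models \psi$, so $y^\circ$ sees a critical $\psi$-point
  $z$. If $x = y$ or $x = r$, then $x^\circ$ sees $z$. Otherwise, $y$
  is not a record. So, either $y = y^\circ$ or $y^\circ$ is not
  critical, and in both cases (\ref{eq:twin}) gives $y \leqslant z$.
  Thus, $x < z$, and $x^\circ$ sees $z$ by (\ref{eq:twin}). Hence,
  $x^\circ \models \Dm\psi$.

  In particular, $\vp$ is true at $r$.
\end{proof}

\begin{lemma}
  \label{lem:select}
  Let $\vp$ be an $L_A$-consistent $n$-formula with $s$ subformulas.
  Then either $\vp$ is satisfiable in a frame of the first kind with
  $O(s^2)$ points, or it has a sketch with $O(s^4)$ points and at most
  $2^n$ tokens. The implied constants depend only on $\Gamma$.
\end{lemma}

\begin{proof}
  Take a tight model $\mathfrak M$ of $L_A(n)$ with $\vp$ true at the
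  root. For each subformula $\Dm\psi$ of $\vp$ true at the root,
  choose a maximal $\psi$-point, and call it a \emph{witness}. We
  select a finite set of points, containing the root, such that
  \begin{itemize}
  \item[$(\dagger)$] for every subformula $\Dm\psi$ of $\vp$, every
    selected point satisfying $\Dm\psi$ sees a selected maximal
    $\psi$-point of $\mathfrak M$.
  \end{itemize}
  It follows by induction that the subformulas of $\vp$ keep their
  truth values in the selected submodel. It also follows that the
  critical points of that submodel are critical in $\mathfrak M$.

  First, assume that $G$ occurs in no subposet of $\mathfrak M$. By
  Lemma~\ref{lem:diagram} and the axiom, neither does $F_0$. So, no
  point other than the root sees an antichain of $14$ points. Select
  the root, the witnesses, and all the critical points above the
  witnesses other than the root. There are at most $13s$ critical
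  points above each such witness. Condition $(\dagger)$ holds by
  Lemma~\ref{lem:tight}(c), and we obtain a frame of the first kind.

  Otherwise, Lemma~\ref{lem:structure} applies. Let $U_i$ consist of
  the critical points in $K_i$, of which there are at most $2s$, and
  the first $|\Gamma|+1$ points of the main block. Select
  \begin{itemize}
  \item the points of $G$, the witnesses, and the tokens seen by those
    witnesses that are records;
  \item the points of $U_i$ and, for every $x_j \in U_i$ lying in a
    long block, the points $x_{j+1}$ and $x_{j+2}$.
  \end{itemize}
  The long blocks of the selected part of $K_i$ are the maximal runs
  of consecutive selected points in the long blocks of $K_i$. Each
  such run has at least three points, and its last two points are not
  in $U_i$. Let $Y_i$ be the set of places of the selected part, and
  let $C_0$ be the set of selected tokens. For every
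  $\bar y \in Y_1 \times Y_2 \times Y_3$ and
  $c \in C_0 \cup \{\ast\}$, also select
  \begin{itemize}
  \item three padding records for $\bar y$ and $c$ and, if there is
    one, a record carrying $c$ and pointing at $\bar y$.
  \end{itemize}
  As $|Y_i| = O(s)$ and $|C_0| \leqslant s$, we have selected $O(s^4)$
  points. A selected point other than the root sees only itself,
  points of $H$, points of the sets $K_i$, and possibly a selected
  token. So, $(\dagger)$ holds. The selected submodel is, therefore,
  based on a padded data frame and satisfies (S1)--(S3).

  If $y \in Y_i$, then $y^-$ is the same in the submodel as in
  $\mathfrak M$. So, by (N1), the partial table of the submodel is the
  restriction of the table $R$ of $\mathfrak M$. Extend the inclusion
  of $Y_i$ into the places of $K_i$ to a map $\rho_i$ on
  $\widehat Y_i$ commuting with $\cdot^+$; this map preserves $0$. For
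  $c \in C_0 \cup \{\ast\}$, put
  $$\widehat R(y_1,y_2,y_3,c) \iff R(\rho_1 y_1, \rho_2 y_2, \rho_3 y_3, c).$$
  Conditions (T1)--(T7) are universal and contain no equalities
  between elements of lines. Hence, $\widehat R$ inherits them from
  $R$, which proves (S4).
\end{proof}

\begin{lemma}
  \label{lem:upper}
  A formula is $L_A$-consistent if, and only if, it is satisfiable in
  a frame of the first or the second kind. Moreover,
  $L_A \preccurlyeq A$ and $L_A(n) \preccurlyeq A_n$ for every
  $n \geqslant 1$, by algorithms running in time polynomial in the
  number of subformulas of the input.
\end{lemma}

\begin{proof}
  The first claim follows from Lemmas~\ref{lem:sound},
  \ref{lem:prolong}, and~\ref{lem:select}.

  Given an $n$-formula $\vp$, guess one of the following, within the
  size bounds of Lemma~\ref{lem:select}:
  \begin{itemize}
  \item a model of $\neg\vp$ on a frame of the first kind;
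  \item a model on a padded data frame, with at most $2^n$ tokens,
    satisfying (S1)--(S3) for $\neg\vp$, together with a local
    solution for its partial table.
  \end{itemize}
  The guess can be checked in polynomial time. If the check fails,
  accept. If it succeeds in the second case, and the partial table
  spells a word $u$ with $\rk u < |C|$, output $u$. In all the
  remaining cases, reject.

  By Lemma~\ref{lem:extend}, $\neg\vp$ is consistent if, and only if,
  some run rejects or outputs a word outside $A$. Every output has
  rank less than $2^n$, so it is in $A$ just when it is in $A_n$. For
  the entire logic, rename the variables so that $n$ is at most the
  number of subformulas.
\end{proof}

We turn to the lower bounds. Write $p$ for $p_1$, and let $p^j$ be $p$
for odd $j$ and $\neg p$ for even $j$. Call a valuation on a data
frame \emph{standard} if, within $G$, the variable $p$ is true
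precisely at $g$, the markers, and the points $h_j$ with odd $j$.
Define
$$
\begin{array}{ll}
  \ve_o = \Box\neg p; &
  \chi_1 = \Box p; \\
  \chi_{j+1} = p^{j+1} \wedge \neg\Dm\ve_o \wedge \Dm\chi_j; &
  \ve_{h_j} = \neg\Dm\ve_o \wedge \Dm\chi_j \wedge \neg\Dm\chi_{j+1}; \\
  \mu_j = \Dm\ve_o \wedge \Dm\chi_j \wedge \neg\Dm\chi_{j+1}; &
  \nu_j = \mu_j \wedge \bigwedge_{k<j} \neg\Dm\mu_k; \\
  \ve_{m_j} = \nu_j \wedge p; &
  \ve_{d_i} = \nu_{2i-1} \wedge \neg p; \\
  \ve_g = \Dm\ve_{m_{12}} \wedge \Dm\ve_{m_{13}} \wedge p; &
  \ve_r = \Dm\ve_{m_{12}} \wedge \Dm\ve_{m_{13}} \wedge \neg p.
\end{array}
$$
Under a standard valuation, $\ve_o$ is true only at $o$, and
$\Dm\chi_j$ is true at the points that see $h_j$ (nowhere, if
$j = 14$). So, $\mu_j$ is true at the points that see $m_j$ and no
marker with a greater index, and $\nu_j$ at those that see $m_j$ and
no other marker. Every point outside $G$ sees two markers, and only
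$g$ and $r$ see both $m_{12}$ and $m_{13}$. Thus, each $\ve_a$ is true
precisely at $a$. In the rest of this section, $\bar\ve$ is
substituted for $\bar e$ in $\kappa_i$, $\gamma$, and $\sigma$.

Next, we need short formulas $D^i_j$ saying ``I see the point $x_j$ of
the main block of $K_i$''. Put $D^i_0 = \Dm\ve_{m_{2i-1}}$,
$D^i_1 = \Dm\ve_{m_{2i}}$, $D^i_2 = \Dm\ve_{d_i}$ and, for
$j \geqslant 3$,
$$
\widetilde D^i_j = \Dm(\kappa_i \wedge D^i_{j-3} \wedge D^i_{j-2}
\wedge \neg D^i_{j-1}), \qquad
D^i_j = \left\{
  \begin{array}{ll}
    \widetilde D^i_j & \mbox{if } j \leqslant 5; \\
    \Dm(\kappa_i \wedge p^j \wedge D^i_{j-3}) & \mbox{if } j \geqslant 6.
  \end{array}\right.
$$
The length of these formulas is linear in $j$. Let
$\at^i_j = D^i_{j+1} \wedge \neg D^i_j$; recall that the place $j$ is
the point $x_{j+1}$.

Given a word $u$ and a number $n \geqslant 1$ with $\rk u < 2^n$, let
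$w = \start u \blank$. Let $\lambda_0, \ldots, \lambda_{\rk u}$ be
distinct conjunctions of the form
$\pm p_1 \wedge \ldots \wedge \pm p_n$. Define $\theta_u$ to be the
conjunction of
\begin{itemize}
\item $\delta_G(\bar\ve)$;
\item $\Box(D^i_j \leftrightarrow \widetilde D^i_j)$, for
  $i \in \{1,2,3\}$ and $3 \leqslant j \leqslant |w| + |\Gamma|$;
\item $\Dm(\gamma \wedge \lambda_j)$, for $j \leqslant \rk u$;
\item
  $\Dm(\sigma \wedge \neg\Dm\gamma \wedge \at^1_{w_j} \wedge \at^2_0
  \wedge \at^3_j)$, for $j < |w|$.
\end{itemize}
This is an $n$-formula, computable in time polynomial in $|u| + n$.

\begin{lemma}
  \label{lem:lower}
  The formula $\theta_u$ is $L_A$-consistent if, and only if,
  $u \notin A$.
\end{lemma}

\begin{proof}
  Suppose that $\theta_u$ is consistent. By Lemma~\ref{lem:upper}, it
  is true at a point of a frame of one of the two kinds. Since $G$
  occurs in that frame, it is of the second kind. By
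  Lemma~\ref{lem:rigid}, the point is $r$, and each $\ve_a$ is true
  precisely at $a$. By induction on $j$, using (N3) and the second
  group of conjuncts, $D^i_j$ is true precisely at the points that see
  $x_j$, for $j \leqslant |w|+|\Gamma|$. The remaining conjuncts then
  say that there are more than $\rk u$ tokens and that the table
  spells $u$. By Lemma~\ref{lem:count}, $u \notin A$.

  Suppose that $u \notin A$. Consider the table with three copies of
  $\mathbb N$ as lines and with $\rk u + 1$ tokens, in which the atoms
  $P_a$ describe the computation on $u$ and all other entries are
  false. It is correct, as no halting letter appears. Let
  $\mathfrak F_u$ be a full, padded data frame with this table in
  which each $K_i$ is a single block. It is a frame of the second
  kind.

  Take a standard valuation that makes $\lambda_j$ true at the $j$th
  token and makes $p^j$ true at the point $x_j$ of each $K_i$, for
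  $j \geqslant 3$. For $j \geqslant 6$, the points of $K_i$ that see
  $x_{j-3}$ and satisfy $p^j$ are $x_j, x_{j+2}, x_{j+4}, \ldots$. By
  this and (N3), each of $D^i_j$ and $\widetilde D^i_j$ is true
  precisely at the points that see $x_j$. Hence, $\theta_u$ is true at
  $r$.
\end{proof}

The map $u \mapsto \neg\theta_u$, with the least admissible $n$,
reduces $A$ to $L_A$. For a fixed $n$, the same map reduces $A_n$ to
$L_A(n)$ if words of rank at least $2^n$ are sent to $\bot$. Together
with Lemma~\ref{lem:upper}, this proves our main result.

\begin{theorem}
  \label{thr:main}
  For every r.e.\ set $A \subseteq \{\mathtt 0, \mathtt 1\}^\ast$, the
  logic $L_A$ is a finitely axiomatizable, Kripke complete normal
  extension of $\Grz$ such that
  $$A \leqslant_p L_A \preccurlyeq A \qquad\mbox{and}\qquad
  A_n \leqslant_p L_A(n) \preccurlyeq A_n \quad\mbox{for every }
  n \geqslant 1.$$
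\end{theorem}

A sequence of languages $B_1, B_2, \ldots$ is \emph{uniformly r.e.}\
if $\{(n,v) : v \in B_n\}$ is r.e. We denote the disjoint union of
languages by $\sqcup$.

\begin{theorem}
  \label{thr:spectrum}
  For every uniformly r.e.\ sequence $B_1, B_2, \ldots$, there is a
  finitely axiomatizable normal extension $L$ of $\Grz$ such that, for
  every $n \geqslant 1$,
  $$B_1 \sqcup \ldots \sqcup B_n \;\leqslant_p\; L(n) \;\preccurlyeq\;
  B_1 \sqcup \ldots \sqcup B_n.$$
  Consequently, a sequence of Turing degrees is the sequence of the
  degrees of $L(1), L(2), \ldots$, for some such $L$, if, and only if,
  it is non-decreasing and has a uniformly r.e.\ sequence of
  representatives.
\end{theorem}

\begin{proof}
  Apply Theorem~\ref{thr:main} to
  $A = \{\mathtt 1^{2^k-1}\mathtt 0 v : k \geqslant 1,\ v \in B_k\}$.
  Then $A_n$ consists of the words with $k \leqslant n$. The condition
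  on degrees is necessary because the fragments of a calculus are
  uniformly r.e.\ and $L(n) \leqslant_p L(n+1)$.
\end{proof}

\begin{corollary}
  \label{cor:examples}
  Among finitely axiomatizable normal extensions of $\Grz$:
  \begin{enumerate}
  \item[(a)] for every r.e.\ set $B$, there is a logic $L$ with
    $B \leqslant_p L \preccurlyeq B$ all of whose finite-variable
    fragments are in {\rm coNP}; in particular, $L$ can be
    undecidable, {\rm EXPTIME}-complete, or {\rm 2EXPTIME}-complete;
  \item[(b)] there is a logic $L$ such that $L(n)$ is
    $n$-{\rm EXPTIME}-complete for every $n \geqslant 1$;
  \item[(c)] for every $n \geqslant 1$, there is a logic $L$ such that
    $L(n)$ is in {\rm coNP} and $L(n+1)$ is undecidable;
  \item[(d)] it is undecidable, given the axioms of $L$, whether
    $L \leqslant_p L(1)$, and also whether $L \leqslant_p L(n)$ for
    some $n$.
  \end{enumerate}
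\end{corollary}

\begin{proof}
  For (a), take $A = \{\mathtt 1^{|v|}\mathtt 0 v : v \in B\}$; then
  every $A_n$ is finite.

  For (b), apply Theorem~\ref{thr:spectrum} to the standard
  $n$-EXPTIME-complete bounded halting problems.

  For (c), let $B_{n+1}$ be r.e.\ and undecidable, and let the other
  $B_k$ be empty.

  For (d), fix a coNP-complete set $T$ and an undecidable r.e.\ set
  $B$. Given a Turing machine $M$, let $A$ contain the words
  $\mathtt 0 v$ with $v \in T$ and, provided $M$ halts on the empty
  input, the words $\mathtt 1^{|v|+1}\mathtt 0 v$ with $v \in B$. The
  axiom of $L_A$ is computable from $M$. Every $L_A(n)$, with
  $n \geqslant 1$, is coNP-complete. The logic $L_A$ itself is
  coNP-complete if $M$ does not halt, and undecidable otherwise.
\end{proof}

\section{Finite-variable fragments of extensions of $\CTL$ and $\Int$}
\label{sec:ctl-int}

We use the language and semantics of $\CTL$ as presented
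in~\cite{RSh18}. An \emph{extension of $\CTL$} is a set of
$\CTL$-formulas that contains the valid ones and is closed under modus
ponens, substitution, and the rule $\vp / \forall\Box\vp$. We regard
modal formulas as $\CTL$-formulas by reading $\Dm$ as $\exists\nxt$.
Let $L_A^{c}$ be the least extension of $\CTL$ containing the
conjunction of $\alpha$ with the reflexivity, transitivity, and
Grzegorczyk axioms.

\begin{theorem}
  \label{thr:ctl}
  For every r.e.\ set $A$, we have
  $A \leqslant_p L_A^c \preccurlyeq A$ and
  $A_n \leqslant_p L_A^c(n) \preccurlyeq A_n$ for every
  $n \geqslant 1$. Hence, Theorem~\ref{thr:spectrum} and
  Corollary~\ref{cor:examples} also hold for extensions of $\CTL$ by a
  single axiom.
\end{theorem}

\begin{proof}
  Clearly, $L_A \subseteq L_A^c$. Frames of both kinds are serial and
  validate $L_A^c$. So, by Lemma~\ref{lem:upper}, every modal formula
  in $L_A^c$ belongs to $L_A$. This gives the lower bounds.

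  The following formulas are valid in $\CTL$:
  $$
  \begin{array}{l}
    \forall\Box(\neg q \imp \exists\nxt\neg q) \imp
    \big(\forall(p \until q) \leftrightarrow q\big); \\[2pt]
    \forall\Box(\exists\nxt\exists\nxt q \imp \exists\nxt q) \imp
    \big(\exists(p \until q) \leftrightarrow q \vee (p \wedge
    \exists\nxt q)\big).
  \end{array}
  $$
  Their antecedents, and hence their consequents, are in $L_A^c$.
  Thus, every $\CTL$-formula is equivalent in $L_A^c$ to a modal
  formula with no new variables. That formula has only linearly many
  distinct subformulas, and their list is computable in polynomial
  time. The upper bounds now follow from Lemma~\ref{lem:upper}.
\end{proof}

Let $\vp^\Box$ be the G\"odel translation of an intuitionistic formula
$\vp$, which prefixes $\Box$ to every subformula. The Blok--Esakia
theorem (see~\cite[Section~9.6]{ChZ97}) states that the map
$$\Int + \Delta \;\mapsto\; \Grz \oplus \{\vp^\Box : \vp \in \Delta\}$$
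is an isomorphism from the lattice of superintuitionistic logics onto
the lattice of normal extensions of $\Grz$, with inverse
$L \mapsto \{\vp : \vp^\Box \in L\}$. Put
$$L_A^{s} = \{\vp : \vp^\Box \in L_A\}.$$
In both lattices, the finitely axiomatizable logics are the compact
elements, so $L_A^s$ is finitely axiomatizable. By
Lemma~\ref{lem:upper}, it is the set of formulas intuitionistically
valid in the frames of both kinds.

\begin{theorem}
  \label{thr:int}
  For every r.e.\ set $A$ and every $n \geqslant 1$, the
  superintuitionistic calculus $L_A^s$ satisfies
  $L_A^s \preccurlyeq A$ and $L_A^s(n) \preccurlyeq A_n$. Moreover,
  $A$ is computably many-one reducible to $L_A^s$, and $A_n$ to
  $L_A^s(n+32)$.
\end{theorem}

\begin{proof}
  The upper bounds follow from Lemma~\ref{lem:upper}, since the
  G\"odel translation is linear and adds no variables.

  For the lower bounds, take $32$ additional variables $v_a$,
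  $a \in G$, to be read ``I do not see $a$''. Let
  $$\Theta = \bigwedge_{a \in G} \Big( \Big( \bigwedge_{a
    \not\leqslant b} v_b \imp \bigvee_{a \leqslant b} v_b \Big) \imp
  v_a \Big).$$
  Suppose that $\Theta$ is true, and all the $v_a$ are false, at a
  point $x$ of a frame of either kind. Let $E_a$ consist of the points
  of $x\up$ at which $v_b$ is false just for $b \geqslant a$. By
  $\Theta$ and persistence, $v_a$ is false at a point of $x\up$ if,
  and only if, that point sees a point of $E_a$. So, the sets $E_a$
  make $\delta_G$ true at $x$. Hence, the frame is of the second kind
  and, by Lemma~\ref{lem:rigid}, $x = r$ and the $v_a$ have their
  intended meaning. Conversely, the intended valuation on a data frame
  makes $\Theta$ true and all the $v_a$ false at $r$.

  Put $N^i_0 = v_{m_{2i-1}}$, $N^i_1 = v_{m_{2i}}$, $N^i_2 = v_{d_i}$,
  and
  $$N^i_{j+3} = N^i_{j+2} \wedge v_{m_7} \imp N^i_j \vee N^i_{j+1}.$$
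  By (N3), under the intended valuation $N^i_j$ is false precisely at
  the points that see the point $x_j$ of the main block of $K_i$. Let
  $\rk u < 2^n$ and $w = \start u \blank$. Take distinct sets
  $I_0, \ldots, I_{\rk u} \subseteq \{1, \ldots, n\}$, and put
  $$
  \begin{array}{lcl}
    \mathit{tok}_j & = & v_{m_9} \wedge \bigwedge_{k \in I_j} p_k \imp
      v_{m_7} \vee v_{m_8} \vee \bigvee_{k \notin I_j} p_k; \\[3pt]
    \mathit{rec}_j & = & v_g \wedge (v_{m_9} \imp v_{m_7} \vee v_{m_8})
      \wedge N^1_{w_j} \wedge N^2_0 \wedge N^3_j \\
    & & \qquad \imp v_{m_9} \vee N^1_{w_j+1} \vee N^2_1 \vee N^3_{j+1}; \\[3pt]
    \iota_u & = & \Theta \imp \bigvee_{a \in G} v_a \vee
      \bigvee_{j \leqslant \rk u} \mathit{tok}_j \vee
      \bigvee_{j < |w|} \mathit{rec}_j.
  \end{array}
  $$
  Under the intended valuation, $\mathit{tok}_j$ is false at $r$ just
  when some token satisfies exactly those $p_k$ with $k \in I_j$.
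  Likewise, $\mathit{rec}_j$ is false at $r$ just when $P_{w_j}(0,j)$
  holds. So, if $\iota_u \notin L_A^s$, then some correct table with
  more than $\rk u$ tokens spells $u$, and $u \notin A$ by
  Lemma~\ref{lem:count}.

  If $u \notin A$, take the frame $\mathfrak F_u$ from the proof of
  Lemma~\ref{lem:lower}, with the intended valuation of the $v_a$.
  Make $p_k$ true on $m_7\up \cup m_8\up$ and at the $j$th token
  whenever $k \in I_j$. This refutes $\iota_u$. Thus, $u \in A$ if,
  and only if, $\iota_u \in L_A^s$.
\end{proof}

\begin{corollary}
  \label{cor:int}
  There is an undecidable superintuitionistic calculus all of whose
  finite-variable fragments are in {\rm coNP}. The corresponding
  finitely based variety of Heyting algebras has an undecidable
  equational theory, although the word problem of each of its finitely
  presented algebras is in {\rm coNP}.
\end{corollary}

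\begin{proof}
  Take $A$ as in the proof of Corollary~\ref{cor:examples}(a), with
  $B$ undecidable. A finite presentation on $n$ generators is
  equivalent to one with a single relation $\rho = \top$. By the
  deduction theorem, $\vp = \psi$ holds in the presented algebra if,
  and only if, $\rho \imp (\vp \leftrightarrow \psi)$ belongs to
  $L_A^s(n)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The embeddings of $\CTL$, $\Grz$, and $\Int$ into their fragments with
one or two variables have turned out not to be instances of a general
law about calculi. A single additional axiom can destroy the
reducibility of a logic to any of its finite-variable fragments. For
extensions of $\Grz$ and $\CTL$, it can produce any effectively
presented growth of complexity above coNP, and no decidable condition
on axioms singles out the logics for which one variable suffices.

Our results have several limitations. The reduction $\preccurlyeq$
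does not distinguish between complexities inside coNP, so we have not
determined which fragments can be decidable in polynomial time. For
superintuitionistic calculi, the lower bounds need additional
variables, and the formulas $\iota_u$ have exponential length, though
only polynomially many subformulas. Some shift in the number of
variables is unavoidable there, as single-variable fragments of
superintuitionistic logics are always decidable~\cite{Nishimura60}.
The constant $32$ has not been optimized.

Our extensions of $\CTL$ make the transition relation reflexive and
transitive, which renders the until operators definable. That argument
does not cover the path formulas of $\CTL^\ast$, and we make no claim
about extensions of that logic. Finally, the calculi $L_A$ are
constructed for the purpose. It would be interesting to find a
propositional modal or temporal logic of independent interest whose
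complexity grows strictly with every additional variable.

\end{document}
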